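# Learning Symmetric Network Ties From Snapshots Of Irreversible Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that select an unknown interference network from cross-sectional data commonly assume that outcomes factorize according to a chain graph. Ordinary contagion processes, such as the susceptible–infected–susceptible (SIS) epidemic, are irreversible and can violate this factorization even when all ties are symmetric. We show that the factorization is not needed. Suppose units update one at a time and respond, through known monotone functions, to a weighted sum of observed covariates, treatments and other units' outcomes. Suppose also that ties are symmetric, that coefficients are sparse, bounded and separated from zero, and that the noise and covariates are nondegenerate. Then a convex extension of the pseudolikelihood recovers the network exactly from a number of snapshots logarithmic in the number of variables, in two cases: on every such network when ties have a bounded number of unknown, separated strengths, and for arbitrary strengths on networks of polynomial growth. With neither condition, logarithmically many snapshots recover the ties of all but an arbitrarily small fraction of units. No faithfulness, weak dependence or mixing assumption is used. For SIS epidemics with outside infection, the two exact cases also yield estimates of the overall causal effect, at any strength of transmission.

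## 1 INTRODUCTION

Infections and behaviors pass from person to person, so an intervention on one person can change the outcomes of others [12]. The process that carries these effects is seldom observed. A typical study surveys each community once and records who is infected, without learning who is in contact with whom.

Bhattacharya, Malinsky and Shpitser [4] proposed learning the network from such surveys before estimating causal effects. They model each community by a chain graph with symmetric ties among outcomes, and select the ties with a pseudolikelihood score. Their consistency theorem assumes faithfulness and holds the community size fixed. Chain graphs also underlie effect estimation on known networks [5, 20].

The causal justification for a chain graph is that it describes the equilibrium of a Gibbs sampler [15]. A Gibbs sampler is a special kind of process, because its update rules are the conditional distributions of a single joint law. Most models of contagion have no such property. Ogburn, Shpitser and Lee [18] examine this mismatch and study chain graphs as approximations.

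The structure learning literature has the same restriction. Ising models of bounded width can be learned from logarithmically many samples at any temperature [6, 14, 23], and even from metastable samples [13], but these results depend on reversibility. Other methods use observed trajectories or infection times [10, 17]. For snapshots of irreversible spin systems, Dettmer, Nguyen and Berg [9] give reconstruction methods based on mean-field expansions. For diffusions, there are results on Gaussian Lyapunov models [22], including support recovery under an irrepresentability condition [8], and on nonparametric recovery of the mechanism [19]. We know of no earlier worst-case guarantee for learning the network of a strongly coupled, irreversible discrete process from logarithmically many snapshots.

We give such a guarantee for symmetric ties and known monotone responses, under the conditions of Theorem 1. For causal inference, it shows that network selection remains possible when the chain graph model is false. For structure learning, it extends logarithmic sample complexity to a class of distributions that in general have no sparse Markov property and no explicit likelihood.

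## 2 MOTIVATING EXAMPLE AND BACKGROUND ASSUMPTIONS

Consider a curable infection among three people, where person 2 is in contact with persons 1 and 3. An infected person recovers at rate 1. A healthy person is infected at rate 1 from outside, plus rate 1 for each infected contact. The balance equations give the following equilibrium.

| $y_1y_2y_3$ | 000 | 100 | 001 | 101 | 010 | 110 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $774\,p(y)$ | 61 | 62 | 62 | 70 | 59 | 117 | 117 | 226 |

Since $61\cdot70\ne62^2$, the variables $Y_1$ and $Y_3$ are dependent given $Y_2=0$. A procedure that correctly finds the conditional independence graph will therefore report a tie that does not exist.

Regressing each outcome on the others with the true response function also fails. Let $b_i$ be the expected rate of change of $Y_i$ in the current state. Separate regressions would impose $\mathbb E[b_1Y_2]=\mathbb E[b_2Y_1]=0$, whereas

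$$\mathbb E[b_1Y_2]=\tfrac{9}{774},\qquad \mathbb E[b_2Y_1]=-\tfrac{9}{774}.$$

The two errors cancel, because their sum is the rate of change of $\mathbb E[Y_1Y_2]$. If the two regressions share one coefficient for the tie, only this sum enters the estimating equation. Our method is built on this cancellation.

We keep three features of the setting in [4]: symmetric ties among outcomes, a known parametric response, and the absence of unmeasured confounding. We drop the chain graph factorization and faithfulness, and allow a community to have exponentially more members than there are surveys.

## 3 PRELIMINARIES

### 3.1 Contagion Models

A block has $m\ge2$ units. The vector $X=(\mathbf L,\mathbf A)\in[-1,1]^p$ lists the baseline covariates and treatments of all its units. Outcomes take values in a finite set $\mathcal Y\subset[0,1]$.

Given $X=x$, the outcomes follow a continuous-time Markov chain in which one unit changes at a time. Unit $i$ moves to a new value $y'$ at rate $\kappa_i(y'\mid x,y)$. Its drift and local variance are

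$$b_i=\sum_{y'}\kappa_i(y'\mid x,y)(y'-y_i),\qquad \sigma_i^2=\sum_{y'}\kappa_i(y'\mid x,y)(y'-y_i)^2 .$$

We model only the drift:

$$b_i=b(\eta_i,y_i),\qquad b(\eta,y)=(1-y)f(\eta)-y\,r(\eta),\qquad \eta_i=h_i+\gamma_i\cdot x+\sum_{j\ne i}\beta_{ij}y_j. \tag{1}$$

For binary outcomes, $f(\eta_i)$ is the rate of moving from 0 to 1, and $r(\eta_i)$ is the rate of moving back. Examples include:

- **SIS epidemics:** $f(\eta)=\eta$ and $r=1$.
- **Noisy threshold adoption:** $f=F$ and $r=1-F$ for a distribution function $F$. The logistic choice gives an Ising chain graph. The probit choice generally does not.
- **Ordinal outcomes:** at rate 1, unit $i$ redraws its outcome from an unspecified distribution with mean $F(\eta_i)$.

The network $\mathcal N$ joins $i$ and $j$ when $\beta_{ij}\ne0$. The nonzero entries of $\gamma_i$ are directed edges into $Y_i$, including spillovers from other units' treatments.

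We impose the analogue of the *tier symmetry* of [4], namely $\beta_{ij}=\beta_{ji}$, and treat each such pair as a single coordinate of the parameter $\theta$. Row $i$ of $\theta$ is $\theta_i=(h_i,\gamma_i,\beta_i)$. Thus $\eta_i=\theta_i\cdot Z_i$ with $Z_i=(1,X,Y_{-i})$, and each tie coordinate belongs to two rows. The *support* of $\theta$ is its set of nonzero coordinates other than intercepts. The true parameter is $\theta^*$.

Throughout, the following hold for a known number $B\ge2$.

**(A1) Response.** The functions $f,r:\mathbb R\to\mathbb R$ are known and $B$-Lipschitz. The function $r$ is nonincreasing, and $f(t)-f(t')\ge(t-t')/B$ for $t\ge t'$.

**(A2) Sparsity.** Every row has $\|\theta_i^*\|_1\le B$, and every coordinate in the support has magnitude at least $1/B$. In particular, degrees are at most $B^2$.

**(A3) Noise.** At every state, and for all observed or counterfactual $x$, each unit jumps at total rate at most $B$. Moreover $\sigma_i^2\ge1/B$, $0\le f(\eta_i)\le B$ and $1/B\le r(\eta_i)\le B$.

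**(A4) Overlap.** $\mathbb E\operatorname{Var}(X_l\mid X_{-l})\ge1/B^2$ for every coordinate $l$.

For binary outcomes, (A3) says that all flip rates lie in $[1/B,B]$. A response such as the probit satisfies (A1) for large enough $B$ once it is extended linearly outside an interval containing the true values of $\eta_i$. This extension does not change the process. Since $B$ is arbitrary, the assumptions allow strong coupling and slow mixing.

The symbols $C,c$ denote positive quantities for which $C$ and $1/c$ are at most $B^{O(1)}$, with absolute exponents. They may change between appearances.

### 3.2 Sampling Designs

On polynomials of degree at most two in each outcome, the generator of the chain is exactly

$$\mathcal Lg=\sum_j\Big(b_j\,\partial_jg+\tfrac12\sigma_j^2\,\partial_j^2g\Big), \tag{2}$$

where derivatives are taken in $y_j$. A *test monomial* is a monomial in $(x,y)$ of total degree at most three and degree at most two in each outcome.

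Let $\widehat{\mathbb E}$ denote the average over $n$ snapshots of $(X,Y)$. We call the data **$\varepsilon$-balanced** if $|\widehat{\mathbb E}\mathcal Lg|\le\varepsilon$ for every test monomial $g$, and

$$\widehat{\mathbb E}(w_0+w\cdot X)^2\ \ge\ \|w\|_\infty^2/B^2-\varepsilon(|w_0|+\|w\|_1)^2\quad\text{for all }w_0,w. \tag{3}$$

Our model selection results use no other property of the data.

**Lemma 1.** *Let $\delta\in(0,1/2)$ and $\Lambda=\log((m+p)/\delta)$. In each of the following designs, the data are $\varepsilon$-balanced with probability at least $1-\delta$.*

1. *There are $n$ iid blocks, each surveyed once at equilibrium, and $\varepsilon=C\sqrt{\Lambda/n}$.*
2. *There are $n$ independent blocks with iid $X$ and arbitrary initial outcomes. Each is surveyed once at an independent uniform time in $[0,T]$, and $\varepsilon=C\sqrt{\Lambda/n}+1/T$.*
3. *A single block with arbitrary initial outcomes is surveyed at $n$ independent uniform times in $[0,T]$, where $T\ge\Lambda$, and $\varepsilon=C\sqrt{\Lambda/\min(n,T)}$. Here the fixed covariates and treatments are absorbed into the intercepts, so $p=0$.*

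The survey times and their order need not be recorded. The Supplement contains all proofs.

### 3.3 Network Causal Effects

Following the equilibrium interpretation of [15], the counterfactual $\mathbf Y(\mathbf a)$ is drawn from the stationary law of the chain with treatments held at $\mathbf a$. For binary outcomes, $\theta$ determines this law. Let $\mu_\theta(\mathbf l,\mathbf a)$ be its mean of $m^{-1}\sum_iY_i$. The population average overall effect of two assignment policies is

$$\mathrm{PAOE}=\mathbb E\sum_{\mathbf a}\mu_{\theta^*}(\mathbf L,\mathbf a)\{\pi_1(\mathbf a)-\pi_2(\mathbf a)\}. \tag{4}$$

## 4 MODEL SELECTION FOR UNKNOWN NETWORKS

### 4.1 A Model Score for Irreversible Processes

Define the score, to be minimized over symmetric parameters,

$$\ell(\theta)=\sum_{i=1}^m\widehat{\mathbb E}\int_0^{\theta_i\cdot Z_i}b(t,Y_i)\,dt .$$

For binary outcomes with the logistic response, $\ell$ is the negative log pseudolikelihood [3] divided by $n$, up to an additive constant. For an SIS epidemic it is the quadratic $\sum_i\widehat{\mathbb E}\{(1-Y_i)\eta_i^2/2-Y_i\eta_i\}$.

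**Lemma 2.** *The score is convex. For $\varepsilon$-balanced data, $\|\nabla\ell(\theta^*)\|_\infty\le\varepsilon$.*

Each summand of $\ell$ is a matching loss in the sense of [1]. Equations of the form $\mathbb E\mathcal Lg=0$ are Baddeley's time-invariance estimating equations [2]. Lemma 2 connects the two: under tier symmetry, these equations are the first-order conditions of one convex problem, whether or not the chain is reversible.

We also need the score to be curved. Proofs for Ising models use the explicit conditional law of one outcome given the rest, which is unavailable here. We use stationarity instead. A linear combination of outcomes that constantly receives noise, and has bounded drift, cannot remain nearly constant.

For a row vector $v=(v_0,w,u)$, ordered as $(h_i,\gamma_i,\beta_i)$, put

$$q_i(v)^2=\widehat{\mathbb E}\big[(1-Y_i)(v\cdot Z_i)^2\big],\qquad \|v\|_\omega=\tfrac{\omega}{40}|v_0|+\omega\|w\|_1+\|u\|_1 .$$

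Write $\omega_l$ for the weight of coordinate $l$ in this norm, and set $s=1+12B^2$.

**Lemma 3.** *There is $\omega\in(0,1]$, depending only on $B$ and with $1/\omega\le B^{O(1)}$, such that the following holds for $\varepsilon$-balanced data with $\varepsilon\le c$. For every $i$, every $v$, and every set $S$ of at most $s$ coordinates,*

$$\|v_S\|_\omega\le\tfrac1{10}\|v\|_\omega+Cq_i(v).$$

### 4.2 Network Search

A single penalized fit controls the error averaged over units. To remove every wrong tie, we alternate fitting and rounding, adapting multi-stage convex relaxation [24].

Each coordinate receives a *menu* of disjoint closed intervals, called *cells*. An intercept has the single cell $\mathbb R$. An entry of $\gamma_i$ has the three cells

$$(-\infty,-\tfrac1{2B}],\qquad\{0\},\qquad[\tfrac1{2B},\infty). \tag{5}$$

The menu for ties depends on the procedure.

**Algorithm 1: NETWORK SEARCH**(tie menu, $\lambda$, $R$)

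1. Assign each intercept to $\mathbb R$ and every other coordinate to $\{0\}$. Write $I_{il}$ for the assigned cells.
2. Repeat $R$ times:
   - Let $\tilde\theta$ minimize $\ell(\theta)+\lambda\sum_i\sum_l\omega_l\operatorname{dist}(\theta_{il},I_{il})$ subject to $\max_i\|\theta_i\|_1\le2B$.
   - Reassign each coordinate to a cell nearest to its value in $\tilde\theta$.
3. Return the coordinatewise projection of $\tilde\theta$ onto the assigned cells.

Each round is a convex program in $O(m(m+p))$ variables. Let $R_0=\lfloor\log_2m\rfloor+2$, and let $\lambda_0$ be the constant given by Lemma 4 below.

**Algorithm 2: HETEROGENEOUS**

1. Run Algorithm 1 with tie menu (5), $\lambda=\lambda_0$ and $R=R_0$.

We say the ties have **$k$ separated strengths** if the nonzero $\beta^*_{ij}$ take at most $k$ values, any two of which differ by at least $1/B$. The values are unknown and may have either sign. The case $k=1$ is homogeneity of tie strengths. Intercepts and entries of $\gamma_i$ may still differ across units.

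**Algorithm 3: HOMOGENEOUS**($k,\varepsilon$)

1. List the sets $M$ consisting of $0$ and at most $k$ other points of $\varepsilon\mathbb Z\cap[-2B,2B]$, with all points at least $1/(2B)$ apart.
2. For each $M$, run Algorithm 1 with the singletons of $M$ as the tie menu, $\lambda=\lambda_0$ and $R=R_0$.
3. Return the output with the smallest value of $\|\nabla\ell\|_\infty$.

Algorithm 3 tries at most $(4B/\varepsilon+2)^k$ menus.

### 4.3 Consistency of Network Search

In Lemmas 4–6, the data are $\varepsilon$-balanced with $\varepsilon\le c$. Call $\theta^\circ$ an **anchor** for given menus if:

- each coordinate lies in a cell of its menu, and $\max_i\|\theta^\circ_i\|_1\le2B$;
- $\|\nabla\ell(\theta^\circ)\|_\infty\le\lambda_0\omega/2$;
- the gradient vanishes in every coordinate whose cell is not a singleton.

**Lemma 4.** *There is $\lambda_0>0$, depending only on $B$ and with $1/\lambda_0\le B^{O(1)}$, such that if the menus used in Algorithm 2 or 3 have an anchor, then Algorithm 1 with $\lambda=\lambda_0$ and $R=R_0$ returns that anchor.*

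The next lemma uses a constant $\rho\in(0,1)$, fixed in its proof, with $1/(1-\rho)\le B^{O(1)}$. Define

$$\Gamma=\max_i\sum_j\rho^{\operatorname{dist}_{\mathcal N}(i,j)} .$$

Always $1\le\Gamma\le m$. Suppose balls of radius $t$ contain at most $D(1+t)^D$ units, as in a spatial network. Then $\Gamma$ is bounded in terms of $B$ and $D$ alone. The algorithms do not need to know $\Gamma$ or any spatial layout.

**Lemma 5.** *(i) If $\varepsilon\sqrt\Gamma\le c$, the menus of Algorithm 2 have an anchor with the support of $\theta^*$ and with $\max_i\|\theta_i^\circ-\theta_i^*\|_1\le C\varepsilon\sqrt\Gamma$.*

*(ii) If the ties have $k$ separated strengths, one of the menus of Algorithm 3 has an anchor with $\|\nabla\ell(\theta^\circ)\|_\infty\le C\varepsilon$.*

The last lemma says that a parameter with small gradient can have a large error only if its tie errors also occur at every intermediate scale.

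**Lemma 6.** *There is $C_*\in[2,B^{O(1)}]$ with the following property. Let $\theta$ have at most $8B^2$ support coordinates in each row, and let $\|\nabla\ell(\theta)\|_\infty\le t$ for some $t\ge\varepsilon$. If no $|\beta_{ij}-\beta^*_{ij}|$ lies in $(t,C_*t]$, then $\max_i\|\theta_i-\theta_i^*\|_1\le C_*t$.*

**Theorem 1.** *Assume (1), tier symmetry and (A1)–(A4). There is $K\le B^{O(1)}$ such that the following hold for $\varepsilon$-balanced data with $0<\varepsilon\le1/K$.*

*(a) For every network, one round of Algorithm 1 with tie menu (5) and $\lambda=80\varepsilon/\omega$ gives*

$$\frac1m\sum_i\|\hat\theta_i-\theta_i^*\|_1\le K\varepsilon .$$

*It finds the exact support of all but $K\varepsilon m$ rows.*

*(b) If $\varepsilon\sqrt\Gamma\le1/K$, then HETEROGENEOUS recovers the whole support, and*

$$\max_i\|\hat\theta_i-\theta_i^*\|_1\le K\varepsilon\sqrt\Gamma .$$

*(c) If the ties have $k\ge1$ separated strengths and $\varepsilon\le K^{-k-1}$, then HOMOGENEOUS recovers the whole support on every network, and*

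$$\max_i\|\hat\theta_i-\theta_i^*\|_1\le K^{k+1}\varepsilon .$$

**Corollary 1.1.** *Under the same assumptions, suppose $n$ iid blocks are surveyed at equilibrium. The network and all directed edges into the outcomes are recovered with probability at least $1-\delta$ if*

$$n\ge B^{O(1)}\,\Gamma\log\frac{m+p}{\delta}.$$

*If the ties have $k$ separated strengths, it suffices that*

$$n\ge B^{O(k)}\log\frac{m+p}{\delta}.$$

By Lemma 1, the same conclusions hold before equilibrium is reached, provided $T$ is large enough. Fix $B$ and either $k$ or $\Gamma$. Then a window $T$ of constant length suffices for independent blocks. For a single network, $O(\log m)$ surveys over a window of length $O(\log m)$ suffice.

The theorem also tolerates a small error in the model. If the actual drifts differ from (1) by at most $\varepsilon'$, evaluate (2) with the modeled drifts. This changes $\mathcal Lg$ by at most $3\varepsilon'$ for each test monomial, so the theorem applies with $\varepsilon+3\varepsilon'$ in place of $\varepsilon$.

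### 4.4 Limits of Network Search

**Proposition 1.** *(a) Any method that recovers, with probability at least $1/2$, every perfect matching on $m$ units from SIS snapshots with $p=0$ needs $n\ge(\tfrac12-o(1))\log_2m$.*

*(b) Without tier symmetry, the equilibrium distribution need not determine whether the network is empty.*

Thus the logarithmic dependence on $m$ is optimal, and tier symmetry cannot simply be removed.

## 5 ESTIMATING CAUSAL EFFECTS

For binary outcomes, we estimate (4) by substituting $\hat\theta$ for $\theta^*$ and the empirical law of $\mathbf L$ for its true law. The result can be evaluated by simulating the fitted chain, as in auto-g-computation [20].

In a large, strongly coupled system, a small parameter error might cause a large error in the equilibrium. For epidemics with outside infection this does not happen.

**Theorem 2.** *Consider an SIS epidemic with $\beta^*_{ij}\ge0$ that satisfies (A1)–(A4), and let $\Delta=\max_i\|\hat\theta_i-\theta_i^*\|_1$. If $\Delta\le1/(2B)$, then*

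$$|\mu_{\hat\theta}(\mathbf l,\mathbf a)-\mu_{\theta^*}(\mathbf l,\mathbf a)|\le B\Delta\quad\text{for all }\mathbf l,\mathbf a .$$

*For $n$ iid blocks and fixed policies, there is an event of probability at least $1-\delta$ on which $\Delta\le1/(2B)$ implies*

$$|\widehat{\mathrm{PAOE}}-\mathrm{PAOE}|\le2B\Delta+\sqrt{2\log(2/\delta)/n}.$$

Fix $B$ and either $k$ or $\Gamma$. With equilibrium surveys and $n$ at least a sufficiently large multiple of $\log(m+p)$, Theorems 1 and 2 give an error of order $\sqrt{\log(m+p)/n}$. This holds whether or not transmission is strong enough to sustain the epidemic without outside infection.

## 6 CONCLUSION

A jointly fitted, pseudolikelihood-type score remains valid for irreversible contagion when ties are symmetric and the response is known. Stationarity supplies both its estimating equations and its curvature. This gives network recovery from logarithmically many snapshots in the cases of Theorem 1, including models whose conditional independence graph contains false ties.

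One case is unresolved. When tie strengths are arbitrary real numbers and the network has exponential growth, we prove only almost exact recovery from logarithmically many snapshots. Our bound for exact recovery then carries the factor $\Gamma$. For the logistic response this factor is known to be unnecessary [14, 23], and we do not know whether it can be removed in general. Our dimension-free bound on causal effects is limited to SIS epidemics. Unknown response functions and substantial unmeasured confounding are not covered.

---

# Supplementary Material

## PROOFS

### Proof of Lemma 1

There are at most $(m+p+1)^3$ test monomials. Each involves at most three outcomes and, for fixed $x$, ranges over an interval of length at most 1. Hence $|\mathcal Lg|\le3B$.

In design 1, stationarity given $X$ implies $\mathbb E\mathcal Lg=0$. In design 2, Dynkin's formula shows that the mean of $\mathcal Lg$ at the survey time is

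$$T^{-1}\,\mathbb E\{g(X,Y(T))-g(X,Y(0))\},$$

which has magnitude at most $1/T$. In both designs, Hoeffding's inequality and a union bound control all the $\widehat{\mathbb E}\mathcal Lg$. They also show that each empirical second moment of $(1,X)$ is within $\varepsilon$ of its expectation. By (A4), $\mathbb E(w_0+w\cdot X)^2\ge w_l^2/B^2$ for each $l$. This gives (3).

In design 3, (3) is trivial. The process

$$M_t=g(Y(t))-g(Y(0))-\int_0^t\mathcal Lg(Y(t'))\,dt'$$

is a martingale. Its jumps have size at most 1, and its predictable variation at time $T$ is at most $3BT$. For such a martingale, Bernstein's inequality [21] states that

$$P(|M_T|\ge a)\le2\exp\{-a^2/(2a+6BT)\}.$$

Take $a=C\sqrt{T\Lambda}$ and use $T\ge\Lambda$. With probability at least $1-\delta/2$, every time average of $\mathcal Lg$ is at most $C\sqrt{\Lambda/T}$ in magnitude. Given the trajectory, the surveys are iid draws from its occupation measure. Hoeffding's inequality completes the proof. ∎

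### Proof of Lemma 2

By (A1), $b(\cdot,y)$ is $B$-Lipschitz, and

$$\{b(\eta,y)-b(\eta',y)\}(\eta-\eta')\ge(1-y)(\eta-\eta')^2/B. \tag{6}$$

Thus $\ell$ is convex and continuously differentiable. At $\theta^*$, formula (2) gives

$$\frac{\partial\ell}{\partial h_i}=\widehat{\mathbb E}\mathcal Ly_i,\qquad \frac{\partial\ell}{\partial\gamma_{il}}=\widehat{\mathbb E}\mathcal L(x_ly_i),\qquad \frac{\partial\ell}{\partial\beta_{ij}}=\widehat{\mathbb E}[b_iY_j+b_jY_i]=\widehat{\mathbb E}\mathcal L(y_iy_j).$$

Each has magnitude at most $\varepsilon$. ∎

The same two properties of $b$ give, for all $\theta$ and $v$,

$$\ell(\theta+v)-\ell(\theta)-\nabla\ell(\theta)\cdot v\ge\frac1{2B}\sum_iq_i(v_i)^2, \tag{7}$$

$$\|\nabla\ell(\theta+v)-\nabla\ell(\theta)\|_\infty\le2B\max_i\|v_i\|_1. \tag{8}$$

### Proof of Lemma 3

Write $v=(v_0,w,u)$, $N=\|v\|_1$ and $q=q_i(v)$. Put $\zeta=v_0+w\cdot x$ and $\xi=\zeta+u\cdot y_{-i}$. Neither involves $y_i$, and $q\le N$. By (A3),

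$$b_i\le B(1-y_i)-y_i/B\le2B(1-y_i)-1/B. \tag{9}$$

Since $\widehat{\mathbb E}b_i\ge-\varepsilon\ge-1/(2B)$, it follows that $\widehat{\mathbb E}(1-Y_i)\ge1/(4B^2)$.

*Tie coordinates.* The polynomial $(1-y_i)\xi^2$ is a combination of test monomials with total absolute coefficient at most $2N^2$. By (2),

$$\mathcal L\{(1-y_i)\xi^2\}=-b_i\xi^2+(1-y_i)\Big(2\xi\sum_{j\ne i}u_jb_j+\sum_{j\ne i}u_j^2\sigma_j^2\Big).$$

Average over the data. Use $b_i\le B(1-y_i)$, $|b_j|\le B$, $\sigma_j^2\ge1/B$ and $\widehat{\mathbb E}[(1-Y_i)|\xi|]\le q$. We obtain

$$\frac{\|u\|_2^2}{4B^3}\le Bq^2+2BqN+2\varepsilon N^2\le3BqN+2\varepsilon N^2. \tag{10}$$

*Other coordinates.* We have $\mathcal L(y_i\zeta^2)=b_i\zeta^2$. Balance and (9) give

$$\widehat{\mathbb E}\zeta^2/B\le2B\,\widehat{\mathbb E}[(1-Y_i)\zeta^2]+\varepsilon N^2\le2B(q+\|u\|_1)^2+\varepsilon N^2 .$$

Put $Q=q+\|u\|_1+\sqrt\varepsilon N$. Combine the last display with (3) and with $|v_0|\le(\widehat{\mathbb E}\zeta^2)^{1/2}+\|w\|_1$. For some $C_0\in[1,B^{O(1)}]$,

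$$\|w\|_\infty\le C_0Q,\qquad |v_0|\le C_0Q+\|w\|_1 .$$

Set $\omega=1/(40sC_0)$. The coordinates of $S$ that are not ties contribute at most

$$\frac{Q+\omega\|w\|_1}{40}\le\frac{q+\|v\|_\omega+\sqrt\varepsilon N}{40}$$

to $\|v_S\|_\omega$.

Note that $N\le40\|v\|_\omega/\omega$. By (10) and the arithmetic–geometric mean inequality, the tie coordinates of $S$ contribute at most

$$\sqrt s\,\|u\|_2\le C\sqrt{q\|v\|_\omega}+C\sqrt\varepsilon\|v\|_\omega\le\Big(\frac1{40}+C\sqrt\varepsilon\Big)\|v\|_\omega+Cq .$$

The two contributions sum to at most $(\frac1{20}+C\sqrt\varepsilon)\|v\|_\omega+Cq$. This proves the lemma for $\varepsilon\le c$. ∎

### Two consequences of Lemma 3

First, there is $C_1\le B^{O(1)}$ such that, for $|S|\le s$ and $\lambda>0$,

$$\frac{q_i(v)^2}{2B}+\frac\lambda2\|v_{S^c}\|_\omega-\frac{3\lambda}2\|v_S\|_\omega\ \ge\ \frac{3\lambda}{10}\|v\|_\omega-C_1\lambda^2. \tag{11}$$

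Indeed, the two norm terms equal $\frac\lambda2\|v\|_\omega-2\lambda\|v_S\|_\omega$, which is at least $\frac{3\lambda}{10}\|v\|_\omega-2C\lambda q_i(v)$. Now complete the square in $q_i(v)$.

Second, suppose $v=\theta-\theta'$ has at most $s$ nonzero coordinates in each row. There is $c_0\in(0,1]$, with $1/c_0\le B^{O(1)}$, such that for every parameter direction $u$ and all numbers $a_i\ge0$,

$$\{\nabla\ell(\theta)-\nabla\ell(\theta')\}\cdot u\ \ge\ \sum_i\Big(c_0a_i\|v_i\|_1^2-B\|v_i\|_1\|u_i-a_iv_i\|_1\Big). \tag{12}$$

To see this, put $D_i=b(\theta_i\cdot Z_i,Y_i)-b(\theta_i'\cdot Z_i,Y_i)$. The left side equals $\sum_i\widehat{\mathbb E}[D_i\,(u_i\cdot Z_i)]$. Lemma 3, with $S$ the set of nonzero coordinates of $v_i$, gives $q_i(v_i)\ge c\|v_i\|_1$. Hence (6) gives $\widehat{\mathbb E}[D_i\,(v_i\cdot Z_i)]\ge c_0\|v_i\|_1^2$. Finally, write $u_i=a_iv_i+(u_i-a_iv_i)$ and use $|D_i|\le B\|v_i\|_1$.

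### Proof of Lemma 4

Consider one round, and put $v=\tilde\theta-\theta^\circ$. Let $W_i$ be the set of coordinates in row $i$ whose currently assigned cell does not contain the anchor's value. Call the row *wrong* if $W_i\ne\emptyset$. Let $S_i$ be the union of $W_i$ and the coordinates whose anchor cell is not a singleton.

An anchor row has at most $4B^2$ support coordinates. Apart from the intercept, a coordinate is assigned to a cell other than $\{0\}$ only if its previous fitted value had magnitude at least $1/(4B)$. There are at most $8B^2$ of these in a row. Thus $|S_i|\le s$.

Compare the objective at $\tilde\theta$ with its value at the feasible point $\theta^\circ$. In moving from $\theta^\circ$ to $\tilde\theta$, the distance to the assigned cell:

- decreases by at most $|v_{il}|$ on $W_i$;
- does not decrease on $S_i\setminus W_i$;
- increases by exactly $|v_{il}|$ on $S_i^c$.

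The anchor conditions also give

$$|\nabla\ell(\theta^\circ)\cdot v|\le\frac\lambda2\sum_i\big(\|v_{i,W_i}\|_\omega+\|v_{i,S_i^c}\|_\omega\big).$$

By optimality and (7), $\sum_iE_i\le0$, where

$$E_i=\frac{q_i(v_i)^2}{2B}+\frac\lambda2\|v_{i,S_i^c}\|_\omega-\frac{3\lambda}2\|v_{i,W_i}\|_\omega .$$

A row that was not wrong has $E_i\ge0$. Every row has $E_i\ge\frac{3\lambda}{10}\|v_i\|_\omega-C_1\lambda^2$, by (11).

Distinct cells are at least $1/(2B)$ apart. A row that is wrong after reassignment therefore has a coordinate other than its intercept with $|v_{il}|\ge1/(4B)$. For that row, $\|v_i\|_\omega\ge\omega/(4B)$. Take

$$\lambda=\lambda_0=\frac{\omega}{40BC_1}.$$

Then each row that is wrong after the round has $E_i\ge2C_1\lambda^2$. Negative terms come only from rows that were wrong before the round, and each is at least $-C_1\lambda^2$. So the number of wrong rows is at least halved.

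After $\lfloor\log_2m\rfloor+1$ rounds, no row is wrong. In the last round all $E_i$ are nonnegative, so all are zero. Hence $q_i(v_i)=0$ and $v_{i,S_i^c}=0$. Lemma 3 then gives $v_i=0$ for every $i$. The final projection leaves $\theta^\circ$ unchanged. ∎

### Proof of Lemma 5

We define a starting point $\theta'$ and a set of *free* coordinates.

For (i), let $\theta'=\theta^*$. The intercepts and all support coordinates are free.

For (ii), obtain $\theta'$ by rounding each tie strength of $\theta^*$ to a nearest point of $\varepsilon\mathbb Z$. For $\varepsilon\le1/(4B)$, the rounded strengths together with zero form one of the listed menus. Only the intercepts and the nonzero entries of the $\gamma_i^*$ are free.

In both cases $\|\theta_i'-\theta_i^*\|_1\le B^2\varepsilon$. By Lemma 2 and (8), $\|\nabla\ell(\theta')\|_\infty\le C\varepsilon$.

Minimize $\ell$ over the free coordinates without constraints, holding the others at $\theta'$. By (7) and Lemma 3, this problem is strongly convex. Let $\theta^\circ$ be its solution, and put $v=\theta^\circ-\theta'$.

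We bound $v$ with exponential weights, as in the method of Combes and Thomas [7]. Set $\rho=1-c_0/(2B)$ and fix a unit $o$. Let $a_i=\rho^{d(o,i)}$, where $d$ is distance in the graph of free ties and $\rho^\infty=0$. Then $\sum_ia_i\le\Gamma$ in case (i), and $\sum_ia_i=1$ in case (ii).

Form $u$ from $v$ by multiplying the tie coordinate $ij$ by $\min(a_i,a_j)$, and the other coordinates of row $i$ by $a_i$. Then $u$ vanishes outside the free coordinates, and

$$\|u_i\|_1\le a_i\|v_i\|_1,\qquad\|u_i-a_iv_i\|_1\le(1-\rho)a_i\|v_i\|_1 .$$

Since $\nabla\ell(\theta^\circ)\cdot u=0$, inequality (12) gives

$$\frac{c_0}2\sum_ia_i\|v_i\|_1^2\le-\nabla\ell(\theta')\cdot u\le C\varepsilon\sum_ia_i\|v_i\|_1 .$$

By the Cauchy–Schwarz inequality,

$$\|v_o\|_1^2\le\sum_ia_i\|v_i\|_1^2\le C\varepsilon^2\sum_ia_i .$$

The unit $o$ was arbitrary. Hence $\max_i\|\theta^\circ_i-\theta^*_i\|_1$ is at most $C\varepsilon\sqrt\Gamma$ in case (i), and at most $C\varepsilon$ in case (ii). By Lemma 2 and (8), bounds of the same form hold for $\|\nabla\ell(\theta^\circ)\|_\infty$.

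Under the stated smallness conditions, the row errors are at most $1/(2B)$ and the gradient is at most $\lambda_0\omega/2$. By (A2), each free coordinate then lies in a cell that is not a singleton, and all row norms are at most $2B$. Every other coordinate lies in a singleton cell. So $\theta^\circ$ is an anchor with the support of $\theta^*$. ∎

### Proof of Lemma 6

Put $v=\theta-\theta^*$, which has at most $s$ nonzero coordinates in each row. Set $C_*=(Bs+2)/c_0$ and $I=\{i:\|v_i\|_1>C_*t\}$.

Let $u$ agree with $v$ on the tie coordinates with $|v_{ij}|>t$, and on the non-tie coordinates of rows in $I$. Let $u$ be zero elsewhere. By hypothesis, a tie with $|v_{ij}|>t$ has $|v_{ij}|>C_*t$, so both its endpoints lie in $I$. Thus $u_i=0$ for $i\notin I$, and $\|u_i-v_i\|_1\le st$ for $i\in I$.

Apply (12) with $a_i=1$ on $I$ and $a_i=0$ elsewhere. Both gradients have sup norm at most $t$, so

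$$\sum_{i\in I}\big(c_0\|v_i\|_1^2-Bst\|v_i\|_1\big)\le2t\sum_{i\in I}\|v_i\|_1 .$$

By the definition of $I$, each term on the left strictly exceeds the corresponding term on the right. Hence $I$ is empty. ∎

### Proof of Theorem 1

**(a)** Let $v=\tilde\theta-\theta^*$, and let $S_i$ consist of the intercept and the true support of row $i$. The choice of $\lambda$ ensures $\varepsilon\le\lambda\omega_l/2$ for every coordinate. Optimality, Lemma 2 and (7) give

$$\sum_i\Big(\frac{q_i(v_i)^2}{2B}+\frac\lambda2\|v_{i,S_i^c}\|_\omega-\frac{3\lambda}2\|v_{i,S_i}\|_\omega\Big)\le0 .$$

By (11), $\sum_i\|v_i\|_\omega\le C\lambda m$, and hence $\sum_i\|v_i\|_1\le C\varepsilon m$.

Each true coordinate lies in a cell, so projection onto a nearest cell at most doubles its error. After projection, a row with the wrong support has error at least $1/(2B)$. There are therefore at most $C\varepsilon m$ such rows.

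**(b)** Lemma 5(i) supplies an anchor with the stated properties. By Lemma 4, the algorithm returns it.

**(c)** By Lemmas 4 and 5(ii), one of the candidate outputs has gradient at most $t_0=C\varepsilon$, where we may take $t_0\ge\varepsilon$. The selected output $\hat\theta$ satisfies the same bound. Each of its rows has at most $8B^2$ support coordinates, all of magnitude at least $1/(2B)$.

The tie coordinates of $\hat\theta$ lie in a set $M$ that contains zero and whose points are at least $1/(2B)$ apart. Each nonzero true strength is at distance less than $1/(4B)$ from at most one point of $M$. The only point of $M$ that close to zero is zero itself. Therefore the errors $|\hat\beta_{ij}-\beta^*_{ij}|$ take at most $k$ distinct values in $(0,1/(4B))$.

Choose $K\le B^{O(1)}$ large enough that

$$C_*^{k+1}t_0\le\frac{K^{k+1}\varepsilon}{8B}\le\frac1{8B}.$$

The $k+1$ intervals $(C_*^jt_0,\,C_*^{j+1}t_0]$, for $j=0,\dots,k$, are disjoint and lie in $(0,1/(4B))$. One of them contains no tie error. Apply Lemma 6 with $t$ equal to its left endpoint. This gives

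$$\max_i\|\hat\theta_i-\theta_i^*\|_1\le C_*^{k+1}t_0 ,$$

which is at most $K^{k+1}\varepsilon$ and at most $1/(8B)$. Support coordinates of both parameters have magnitude at least $1/(2B)$, so the supports agree. ∎

### Proof of Corollary 1.1

Substitute the value of $\varepsilon$ from design 1 of Lemma 1 into parts (b) and (c) of Theorem 1. ∎

### Proof of Proposition 1

**(a)** Take $m$ even, with all intercepts and tie strengths equal to 1. The data have at most $2^{nm}$ possible values. Each value contributes at most 1 to the sum of the success probabilities over all networks, even for a randomized method. There are $(m-1)!!$ perfect matchings, so $(m-1)!!/2\le2^{nm}$. Stirling's formula gives the claim.

**(b)** Take two binary units with $f(\eta)=\eta$, $r(\eta)=1-\eta$, and

$$\eta_1=\tfrac12+\beta(y_2-\tfrac12),\qquad\eta_2=\tfrac12-\beta(y_1-\tfrac12),\qquad0\le\beta\le\tfrac12 .$$

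Under the uniform distribution, $\mathbb Eb_1=\mathbb Eb_2=0$ and $\mathbb E[b_1Y_2+b_2Y_1]=\beta/4-\beta/4=0$. The functions $1,y_1,y_2,y_1y_2$ span all functions on $\{0,1\}^2$, so the uniform distribution is stationary. All rates are positive, so it is the only stationary distribution. Thus $\beta=0$ and $\beta=1/2$ have the same equilibrium. ∎

### Proof of Theorem 2

Fix $x=(\mathbf l,\mathbf a)$. The outside infection rates are $\nu_j=h_j^*+\gamma_j^*\cdot x$. By (A3) at the state $y=0$, each is at least $1/B$. For $|t|\le1/(2B)$, let $P_t$ be the equilibrium of the true epidemic with every $\nu_j$ replaced by $\nu_j+t$.

At every state, the fitted infection rates are within $\Delta$ of the true ones. The true rates are nondecreasing in $y$. Hence, for $y^-\le y\le y^+$,

$$\eta_i(y^-)-\Delta\le\hat\eta_i(y)\le\eta_i(y^+)+\Delta .$$

All three processes have recovery rate 1. Their basic coupling therefore preserves the coordinatewise order [16, Chapter III]. So the fitted equilibrium mean of $Y_i$ lies between its means under $P_{-\Delta}$ and $P_\Delta$.

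Now use the graphical construction [11]. Recoveries, transmissions and outside infections are independent Poisson processes on the time line. Trace all transmission paths backward from unit $i$ at time 0, stopping each at a recovery. Let $T_j$ be the total length of time for which this backward cluster contains $j$. These lengths are almost surely finite because $m$ is finite, and their law does not depend on $t$.

Unit $i$ is healthy exactly when no outside infection falls in the cluster. Therefore

$$P_t(Y_i=0)=\mathbb E\exp\Big\{-\sum_j(\nu_j+t)T_j\Big\}.$$

Since $\nu_j+t\ge1/(2B)$, the derivative in $t$ has magnitude at most

$$\sup_{z\ge0}z\,e^{-z/(2B)}=2B/e\le B .$$

Averaging over $i$ proves the first claim.

That claim is uniform in $(\mathbf l,\mathbf a)$. Replacing $\hat\theta$ by $\theta^*$ in the plug-in estimator therefore changes it by at most $2B\Delta$. What remains is an average of $n$ iid variables in $[-1,1]$ whose mean is the PAOE. Hoeffding's inequality gives the second claim. ∎
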